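# Strongly Polynomial Exploration of Linear MDPs in $H$ Deployments without Norm Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for linear Markov decision processes (MDPs) assume that both the features and the unknown parameters have bounded norm. We remove this assumption. Consider an episodic MDP with horizon $H$, a finite action set $\mathcal A$ and a fixed initial distribution. Its transitions are exactly linear in $d$ real features on the reachable states, and nothing is assumed about scale, moments or reachability coefficients. We give a reward-free algorithm that makes $H$ deployments and collects $\tilde O(d^2H^4/\epsilon^2+\mathrm{poly}(d,H)/\epsilon)$ episodes. The leading term is optimal in $d$ and $\epsilon$ up to logarithms, while the lower-order polynomial is large. The algorithm is strongly polynomial: its number of arithmetic operations is polynomial in $d,H,|\mathcal A|,1/\epsilon$ and $\log(1/\delta)$, whatever the feature values are. Its main component finds, from $\tilde O(\mathrm{poly}(d,H)/\eta)$ episodes, policies whose state distributions dominate those of all policies within a factor $4d$, apart from mass $\eta$. This also gives a black-box reduction to normalized linear MDPs of dimension $O(d\log 2d)$.

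## 1 Introduction

In clinical trials, robotics and recommendation, running an approved policy many times is often much cheaper than approving a new one. Deployment complexity measures this cost by counting the batches of episodes that a learner requests (Matsushima et al., 2021; Huang et al., 2022).

For linear MDPs, Huang et al. (2022) showed that $\tilde\Omega(H)$ deployments are necessary when batches have polynomial size. They and Qiao & Wang (2023) attained $O(H)$ deployments when every direction of the feature space is easy to reach. The manuscript *Deployment Efficient Reward-Free Exploration with Linear Function Approximation* (Anonymous), which is our starting point, removed that condition. It truncates infrequent directions and uses $H$ deployments and $\tilde O(d^9H^{15}/\epsilon^5)$ episodes.

One conditioning assumption remains in all these results. Following Jin et al. (2020), features have norm at most $1$ and parameters have norm at most $\sqrt d$. This is what justifies ignoring a direction in which the features are small. It requires the features to be expressed in coordinates that suit the unknown dynamics.

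For example, let $\phi=(1,x)$, where the reachable values of $x$ lie in an unknown interval $[c,c+\omega]$. Let the next state be good with probability $(x-c)/\omega$. A direction of variance at most $\omega^2$ then determines the whole transition, and $\omega$ can be arbitrarily small. The values $x-c$ can also be spread over arbitrarily many scales, each of which costs a step in an elliptical potential argument. The learner cannot rescale in advance, because it does not know which states are reachable. We therefore ask:

*Is linearity alone enough for exploration that is efficient in deployments, samples and computation?*

**Our Contribution.** We show that it is.

**Theorem 1 (Informal version of Theorem 4).** *Suppose that the action set is finite, the initial distribution is fixed, and the transitions are linear in $d$ features on the reachable states. There is a strongly polynomial algorithm that makes $H$ deployments, collects $\tilde O(d^2H^4/\epsilon^2+\mathrm{poly}(d,H)/\epsilon)$ episodes, and with high probability then returns an $\epsilon$-optimal policy for every linear reward with values in $[0,1]$.*

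No norm, eigenvalue or bit length enters the number of episodes or arithmetic operations, even logarithmically. The leading term equals the bound of Hu et al. (2023), who use normalized features and unrestricted adaptivity. Its dependence on $d$ and $\epsilon$ cannot be improved beyond logarithms (Wagenmaker et al., 2022). We have not optimized the lower-order polynomial, which is $d^{39}H^8$. On normalized instances, our bound therefore improves on that of Anonymous only when $\epsilon$ is small or $H$ is large relative to $d$.

Two further results hold under the same assumptions. Theorem 5 constructs a policy cover with ratio $4d$ and additive error $\eta$, at a cost nearly linear in $1/\eta$. Corollary 6 uses the cover to learn a normalization, after which any algorithm for normalized linear MDPs can be run unchanged.

Section 2 discusses related work and Section 3 gives the setting. Section 4 explains the ideas, Section 5 the algorithms, and Section 6 the analysis. The appendices contain the parameters and the remaining proofs.

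## 2 Related Work

**Deployment Efficiency.** Qiao et al. (2022) explore tabular MDPs in $O(H)$ deployments by redirecting rare transitions to an absorbing state. For linear MDPs, Qiao & Wang (2023) obtain a leading term $\tilde O(d^2H^5/\epsilon^2)$ under explorability. Zhao et al. (2024) use $\tilde O(dH)$ policy switches for classes of eluder dimension $d$. Such results do not cover our setting, since even the functions $x\mapsto\min\{1,\theta x\}$, for $\theta,x\ge0$, have infinite eluder dimension.

**Reward-free Exploration.** For normalized linear MDPs, Wagenmaker et al. (2022) prove the bounds $\tilde O(d^2H^5/\epsilon^2)$ and $\Omega(d^2H^2/\epsilon^2)$. Hu et al. (2023) improve them to $\tilde O(d^2H^4/\epsilon^2)$ and $\Omega(d^2H^3/\epsilon^2)$. Neither algorithm uses $O(H)$ deployments.

**Removing Norm Bounds.** In supervised learning, outlier removal has guarantees that depend on bit length (Dunagan & Vempala, 2004). Approximate Forster transforms avoid this dependence and can be computed in strongly polynomial time (Diakonikolas et al., 2023). In reinforcement learning, Wu et al. (2024) and Mhammedi et al. (2026) allow unbounded value parameters under linear Bellman completeness, for deterministic transitions. We know of no earlier strongly polynomial guarantee for stochastic linear MDPs without norm bounds, with any number of deployments.

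**Technical Comparison with Existing Algorithms.** From Anonymous we take data-dependent truncation and the principle that offline evaluation should have multiplicative error. Their fixed-point iteration descends from the known scale $1$ to a fixed regularization level. Neither scale is available here, and we replace the iteration by a combinatorial procedure.

Several other ingredients have precedents. Barycentric spanners are due to Awerbuch & Kleinberg (2008). Golowich et al. (2022) and Mhammedi et al. (2023) use them to build policy covers, and Algorithm 4 adapts the robust spanner of the latter. Repeatedly deleting a coreset to resist outliers is due to Agarwal et al. (2008). Our coordinates are a form of well-conditioned $\ell_1$ basis (Clarkson, 2005). We round value parameters as in Huang et al. (2022), and we use experimental design over policies as in Wagenmaker & Jamieson (2022) and Qiao & Wang (2023).

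## 3 Preliminaries

**Episodic MDPs.** An MDP has a measurable state space, a finite action set $\mathcal A$, a horizon $H\ge2$, kernels $P_h$ and an initial distribution $d_{\rm ini}$. Policies may be randomized and history dependent. We write $d_h^\pi$ for the law of $s_h$ under $\pi$, $P_hv(s,a)=\int v\,dP_h(\cdot\mid s,a)$, and $\mu(v)=\int v\,d\mu$. At an observed state $s$, the learner can evaluate measurable features $\phi_h(s,a)\in\mathbb R^d$ for all $a$.

**Assumption 2 (Linear MDP without norm bounds).** *There are unknown measurable sets $\mathcal S_1,\dots,\mathcal S_H$ with $d_{\rm ini}(\mathcal S_1)=1$ and $P_h(\mathcal S_{h+1}\mid s,a)=1$ for $s\in\mathcal S_h$. For every $h<H$ and every bounded measurable $v$ on $\mathcal S_{h+1}$, there is $\vartheta\in\mathbb R^d$ such that $P_hv=\langle\phi_h,\vartheta\rangle$ on $\mathcal S_h\times\mathcal A$.*

A reward is *admissible* if $r_h=\langle\phi_h,\vartheta_h\rangle\in[0,1]$ on $\mathcal S_h\times\mathcal A$ for all $h$. In the analysis, all functions and suprema at layer $h$ are restricted to $\mathcal S_h$.

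**Deployment-efficient Reward-free Exploration.** A deployment runs one policy, possibly a mixture, for a number of independent episodes that is fixed before learning starts. No rewards are observed. After the last deployment, the learner is given the vectors $\vartheta_h$ of an admissible reward and must return a policy.

**Definition 3.** *A learner is strongly polynomial if its number of arithmetic operations, comparisons, feature evaluations and uniform random choices is polynomial in $d,H,|\mathcal A|,\log(1/\delta)$ and the reciprocals of its accuracy parameters. On rational inputs, all intermediate numbers must also have bit length polynomial in these quantities and in the length of the inputs.*

**Notations.** The symbol $\tilde O$ hides logarithms of $d$, $H$, $1/\delta$ and the reciprocal accuracies. We write $A^+$ for the pseudoinverse and $\|w\|_A^2=w^\top Aw$. A *spanner* of a finite set of vectors is a linearly independent subset that expresses every member with coefficients in $[-2,2]$. Ties are broken by a fixed rule.

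## 4 Technical Overview

**Exact Domination.** We proceed layer by layer and label each state known or unknown. We maintain the following invariant: the state distribution of any policy, stopped after its first unknown state, is at most $4d$ times the deployed distribution. The invariant has no additive error, so there is nothing for later layers to amplify.

**Coordinates from an Arbitrary Sample.** Given sampled features, we repeatedly delete a spanner. If a linear function is large at a surviving point, it is large somewhere in every deleted spanner, and therefore on a set of substantial probability. So the surviving sample cannot greatly overstate the $L_1$ norm of any linear function. As basis vectors we take signed averages of the surviving points. A state is known if its features have moderate coordinates in this basis.

**Absorbing the Estimation Error.** We then compute an approximate spanner of the expected features of all policies. Its error is a small combination of the basis vectors. The transition measure of each basis vector is dominated by the next-state distribution of the previous deployment. Mixing the previous policy into the next one therefore absorbs the error and restores the invariant.

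**Why the Cost Is Linear in $1/\eta$.** In these coordinates, accuracy $1/\mathrm{poly}(d)$ suffices. The coordinates have range $\mathrm{poly}(d,H)/\eta$ but absolute mean $\mathrm{poly}(d,H)$. Their variance is therefore $\mathrm{poly}(d,H)/\eta$.

**The Last Deployment.** The MDP is also linear in $\phi\phi^\top$. Running the procedure on these lifted features estimates information matrices with multiplicative error. We use the estimates to compute a nearly optimal design, and deploy it once.

## 5 Algorithms

Algorithms 1–4 work with features of dimension $p$, which will be $d$ or $d^2$. Their accuracy parameters are $\eta\le1$ and $\beta\le1/(12p)$, both reciprocals of integers. Put
$$U=40p^3,\qquad R=HU/\eta .$$
The batch size $n$, the integer $\iota=\tilde O(p)$, the tolerance $\xi$ and the finite grid $\mathcal G$ are specified in Appendix A.

At a state $s$ in layer $h$, let $a_1(s),\dots,a_p(s)$ be actions whose features include a spanner of $\{\phi_h(s,a):a\in\mathcal A\}$. To *probe* is to play $a_l(s)$ for a fresh uniform $l\in[p]$.

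**Algorithm 1: `Explore`.** Let $\rho^1$ probe at every step. For $h=1,\dots,H-1$:

1. Deploy $\rho^h$ for $n$ episodes. Keep only the pairs $x_{h,i}=(s_{h,i},a_{h,i})$ and their successors $s'_{h,i}$. When $h=1$, include $n$ more episodes and keep only their initial states $s'_{0,i}$.
2. Run `Coordinates` on $X_i=\phi_h(x_{h,i})$.
3. Obtain $\pi^1,\dots,\pi^p$ from `Cover`$(h)$.
4. Let $\rho^{h+1}$ follow $\rho^h$ with probability $1/2$. Otherwise it follows a uniformly chosen $\pi^j$ through step $h$ and probes afterwards.

**Algorithm 2: `Coordinates`.**

1. Set $I_h=[n]$. Repeat $3\iota$ times: find a spanner of $\{X_i:i\in I_h\}$ and delete its at most $p$ indices from $I_h$.
2. Find a spanner $z_{h,1},\dots,z_{h,r}$ of the set $\{\frac1n\sum_{i\in I_h}\sigma_iX_i:\sigma\in\{\pm1\}^{I_h}\}$. Record the signs $\sigma_{h,j,i}$ that produce $z_{h,j}$. For $r<j\le p$, set $z_{h,j}=0$ and $\sigma_{h,j,i}=0$.

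For $x$ in the span of the $z_{h,j}$, let $c_h(x)\in\mathbb R^p$ be its coordinate vector, padded with zeros, and let $\|x\|_h=\|c_h(x)\|_1$. Outside the span, set $\|x\|_h=\infty$. Define
$$m_h(s)=2\sum_{l=1}^p\|\phi_h(s,a_l(s))\|_h,\qquad \bar m_h=\min\{m_h,R\},\qquad \chi_h=\mathbb I[m_h\le R].$$
A state is *known* if $\chi_h(s)=1$. We set $\chi_H\equiv1$. Let $\psi_h(s,a)=c_h(\phi_h(s,a))$ at known states and $\psi_h(s,a)=0$ elsewhere. The spanner property of the probes gives $\|\psi_h(s,a)\|_1\le\bar m_h(s)$.

For bounded $v$, define vectors in $\mathbb R^p$ by
$$\theta_h(v)_j=\frac1n\sum_{i\in I_h}\sigma_{h,j,i}P_hv(x_{h,i}),\qquad \hat\theta_h(v)_j=\frac1n\sum_{i\in I_h}\sigma_{h,j,i}v(s'_{h,i}).$$
If $P_hv=\langle\phi_h,\vartheta\rangle$, then $\theta_h(v)_j=\langle z_{h,j},\vartheta\rangle$. Hence
$$\chi_hP_hv=\langle\psi_h,\theta_h(v)\rangle. \tag{1}$$

We treat $d_{\rm ini}$ as the transition from a known dummy state in layer $0$. There $\psi_0=e_1$, $I_0=[n]$, $\sigma_{0,1,i}=1$, and all other signs are zero. Equation (1) holds for this layer too.

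**Algorithm 3: `Plan`$(h,g)$.** The input is $g=(g_1,\dots,g_h)$ with $\sum_t\|g_t\|_\infty\le1$.

1. Set $g_0=0$ and $v_{h+1}=0$. For $t=h,\dots,0$, let $w_t$ be the point of $\mathcal G$ nearest to $g_t+\hat\theta_t(v_{t+1})$, and set
$$\pi_t(s)=\arg\max_a\langle w_t,\psi_t(s,a)\rangle,\qquad v_t(s)=\langle w_t,\psi_t(s,\pi_t(s))\rangle .$$
2. For each $t\in[h]$ and $j\in[p]$, repeat the recursion with $\pi$ held fixed, using input $e_j$ in layer $t$ and zero elsewhere. Let $\hat u_{t,j}$ be the resulting $v_0$.
3. Return $\pi$ and $\hat u_1,\dots,\hat u_h$.

**Algorithm 4: `Cover`$(h)$.** Start with the $p\times p$ matrix $Y=3\beta\mathbf I$ and arbitrary policies $\pi^1,\dots,\pi^p$. Apply the following test to each $j\in[p]$ and each sign, restarting after any replacement.

1. Let $g_h$ be $\pm$ the $j$-th row of $Y^{-1}$, scaled so that $\|g_h\|_\infty=1$. Let the other $g_t$ be zero. Obtain $\pi$ and $\hat u_h$ from `Plan`$(h,g)$.
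2. Set $y=\hat u_h+2\beta e$, where $e$ is a signed standard basis vector with $\langle g_h,e\rangle=1$.
3. If $|(Y^{-1}y)_j|>2$, replace column $j$ of $Y$ by $y$, and replace $\pi^j$ by $\pi$.

Return the policies when no test causes a replacement, or when the number of replacements exceeds $p\log_2\frac{U+1}{3\beta}$.

**Algorithm 5: `Reward-Free`.** Set $p=d^2$, $\beta=1/(32pH)$, $\eta=1/\lceil2H/\epsilon\rceil$ and $T=(U+1)/\beta$. Below, $\phi_h$ denotes the original $d$-dimensional feature.

1. Run `Explore` with the features $\phi_h\phi_h^\top$, so that each $z_{h,j}$ is a symmetric matrix. For $h<H$, define
$$M_h=\frac1n\sum_{i\in I_h}\phi_h(x_{h,i})\phi_h(x_{h,i})^\top,\qquad Z_h(u)=\sum_ju_jz_{h,j},\qquad A_{h,0}=(U+1)M_h .$$
2. For $k=1,\dots,T$, call `Plan`$(H-1,g)$ with $g_{h,j}=\frac{k\beta}{dH}\operatorname{tr}(A_{h,k-1}^+z_{h,j})$. Call the returned policy $\pi^{(k)}$, and set
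$$A_{h,k}=A_{h,k-1}+Z_h(\hat u_h)+2\beta M_h .$$
3. Let $\bar\pi$ be the uniform mixture of the $\pi^{(k)}$. Make a last deployment of $N$ episodes. Each follows $\bar\pi$ with probability $1/2$, and otherwise a uniformly chosen member of $\rho^1,\dots,\rho^{H-1}$. Let $\Phi_h\in\mathbb R^{N\times d}$ contain the observed features in layer $h$, and let $\Lambda_h=\Phi_h^\top\Phi_h$.
4. Given a reward, set $Q_H=r_H$. For $h=H-1,\dots,1$, let $y_h\in\mathbb R^N$ list $V_{h+1}=\max_aQ_{h+1}(\cdot,a)$ at the observed successors, and set
$$\hat w_h=\Lambda_h^+\Phi_h^\top y_h,\qquad Q_h=\chi_h\cdot\operatorname{clip}_{[0,H-h+1]}\big(r_h+\langle\phi_h,\hat w_h\rangle\big).$$
Return the greedy policy $\hat\pi$.

## 6 Analysis

For a function $F$ of layer $h$, define the truncated expectation
$$\tilde{\mathbb E}_\pi F=\mathbb E_\pi[\chi_1(s_1)\cdots\chi_{h-1}(s_{h-1})F(s_h,a_h)].$$
Let $\tilde d_h^\pi$ be the corresponding subprobability measure on states, and let $u_h^\pi=\tilde{\mathbb E}_\pi\psi_h$. Write $\mu_h=d_h^{\rho^h}$ and $\nu_{h+1}=d_{h+1}^{\rho^h}$, with $\nu_1=d_{\rm ini}$. By (1),
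$$\tilde d_{h+1}^\pi(v)=\langle u_h^\pi,\theta_h(v)\rangle. \tag{2}$$

**Theorem 4.** *In the setting of Section 3, let Assumption 2 hold and let $\epsilon,\delta\in(0,1)$. Algorithm 5 is strongly polynomial, makes $H$ deployments, and collects*
$$\tilde O\left(\frac{d^2H^4}{\epsilon^2}+\frac{d^{39}H^8}{\epsilon}\right)$$
*episodes in total. With probability at least $1-\delta$, its output is $\epsilon$-optimal simultaneously for all admissible rewards.*

The central step is the following guarantee for `Explore`.

**Theorem 5.** *Let Assumption 2 hold in dimension $p$. Algorithm 1 is strongly polynomial and makes $H-1$ deployments of at most $2n$ episodes, where $n=\tilde O(p^{16}H^4/(\beta^2\eta))$. On an event $\mathcal E$ of probability at least $1-\delta/2$, every policy $\pi$ satisfies:*

*(i) $\tilde d_h^\pi\le4p\,\mu_h$ as measures, for all $h\le H$;*

*(ii) $\pi$ meets an unknown state with probability at most $\eta$.*

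*In particular, $d_h^\pi(E)\le4p\,\mu_h(E)+\eta$ for every measurable set $E$.*

**Corollary 6.** *Under Assumption 2, a strongly polynomial algorithm with $H$ deployments and $\tilde O(d^{18}H^5\log(2|\mathcal A|)/\eta)$ episodes achieves the following with probability at least $1-\delta$. It specifies states that are to be replaced by an absorbing state of reward zero, and every policy meets them with probability at most $2\eta$. It also specifies features of dimension $D=O(d\log2d)$ and norm at most $1$, in which the resulting MDP is linear. The parameters of all admissible rewards, and of all backups of functions bounded by $1$, have norm at most $\sqrt D$.*

An episode of the new MDP is simulated by one real episode, and policy values differ by at most $2H\eta$. For example, LSVI-UCB++ has regret $\tilde O(D\sqrt{H^3K}+\mathrm{poly}(D,H))$ over $K$ episodes of a normalized linear MDP (He et al., 2023). Taking $\eta$ of order $\epsilon/H$ shows that its leading sample complexity for a given reward, $\tilde O(d^2H^3/\epsilon^2)$, holds without norm bounds.

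The event $\mathcal E$ is defined in Appendix C.1. The lemmas below, the corollary and the running times are proved in Appendix C.

**Lemma 7.** *On $\mathcal E$, for every $h<H$, the feature $X=\phi_h(s_h,a_h)$ of a fresh episode of $\rho^h$ satisfies:*

*(a) $\mathbb E\min\{\|X\|_h,R\}\le5p$;*

*(b) for every linear function $f$, the average $\hat f=\frac1n\sum_{i\in I_h}|f(X_i)|$ obeys $\hat f\le4p\,\mathbb E\min\{|f(X)|,n\hat f\}$.*

Since $\rho^h$ probes at step $h$, part (a) gives $\mu_h(\bar m_h)\le2p\cdot5p=10p^2$. Part (b), applied to the linear function $P_h|v|$, gives
$$\|\theta_h(v)\|_\infty\le\frac1n\sum_{i\in I_h}P_h|v|(x_{h,i})\le4p\,\nu_{h+1}(|v|). \tag{3}$$
This also holds trivially for $h=0$.

Suppose that (i) holds in layers $1,\dots,h$, where $h<H$. Then, for all $\pi$ and $t\le h$,
$$\|u_t^\pi\|_1\le\tilde d_t^\pi(\bar m_t)\le U,\qquad \tilde d_t^\pi(1-\chi_t)\le U/R,\qquad d_t^\pi(\bar m_t)\le HU. \tag{4}$$
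The first bound is $4p\cdot10p^2=U$, and the second follows from it by Markov's inequality. For the third, trajectories that meet an unknown state before layer $t$ have probability at most $(t-1)U/R$, and $\bar m_t\le R$.

**Lemma 8.** *Suppose that $\mathcal E$ holds and that (i) holds in layers $1,\dots,h$, where $h<H$. Write $J_g(\pi)=\sum_t\langle g_t,u_t^\pi\rangle$. For every allowed input $g$, the output of `Plan`$(h,g)$ satisfies*
$$J_g(\pi)\ge\sup_{\pi'}J_g(\pi')-\beta,\qquad \|\hat u_t-u_t^\pi\|_1\le\beta\quad\text{for all }t\le h .$$

*Proof of Theorem 5.* We prove (i) by induction. It holds for $h=1$, because $\tilde d_1^\pi=\mu_1$. Assume it through layer $h<H$, and consider `Cover`$(h)$. By Lemma 8, each candidate $y$ and its policy $\pi$ satisfy
$$\|y-u_h^\pi\|_1\le3\beta,\qquad \langle g_h,y\rangle\ge\langle g_h,u_h^\pi\rangle+\beta\ge\sup_{\pi'}\langle g_h,u_h^{\pi'}\rangle. \tag{5}$$
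Initially $|\det Y|=(3\beta)^p$, and each replacement more than doubles it. By (4), (5) and Hadamard's inequality, it never exceeds $(U+1)^p$. So the procedure ends because no test causes a replacement.

Now let $\pi$ be any policy. The final tests and (5), used with both signs, give $\|Y^{-1}u_h^\pi\|_\infty\le2$. Each column $y_j$ of $Y$ is within $3\beta$ in $\ell_1$ of either $0$ or $u_h^{\pi^j}$. For a measurable set $E$, equations (2) and (3) therefore give
$$|\langle y_j,\theta_h(\mathbb I_E)\rangle|\le d_{h+1}^{\pi^j}(E)+12p\beta\,\nu_{h+1}(E)\le d_{h+1}^{\pi^j}(E)+\nu_{h+1}(E).$$
Expanding $u_h^\pi$ in the columns of $Y$, we obtain
$$\tilde d_{h+1}^\pi(E)\le2\sum_{j=1}^pd_{h+1}^{\pi^j}(E)+2p\,\nu_{h+1}(E)=4p\,\mu_{h+1}(E).$$
This proves (i). Summing the second bound in (4) over the layers gives (ii), since $HU/R=\eta$. ∎

We turn to Algorithm 5. Assumption 2 with $v\equiv1$ provides $\vartheta^1$ such that $\langle\phi_h,\vartheta^1\rangle=1$. Thus $\langle\phi_h,\vartheta\rangle=\vartheta^\top(\phi_h\phi_h^\top)\vartheta^1$, and the lifted features satisfy Assumption 2. So Theorem 5 and Lemmas 7 and 8 apply to them.

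Since $-M_h\preceq z_{h,j}\preceq M_h$, we have $\pm Z_h(u)\preceq\|u\|_1M_h$. In particular,
$$\chi_h\phi_h\phi_h^\top=Z_h(\psi_h)\preceq RM_h,\qquad \Sigma_h^\pi:=\tilde{\mathbb E}_\pi[\chi_h\phi_h\phi_h^\top]=Z_h(u_h^\pi)\preceq UM_h. \tag{6}$$
Let $G_h=A_{h,T}/T$.

**Lemma 9.** *On $\mathcal E$, we have $\beta M_h\preceq G_h\preceq\Sigma_h^{\bar\pi}+4\beta M_h$ for all $h<H$. Moreover, every policy $\pi$ satisfies $\sum_{h<H}\operatorname{tr}(G_h^+\Sigma_h^\pi)\le4dH\log(1+T)$.*

**Lemma 10.** *Condition on an outcome of the first $H-1$ deployments that lies in $\mathcal E$. With probability at least $1-\delta/2$, the following holds for all $h<H$ and all admissible rewards. If $P_hV_{h+1}=\langle\phi_h,w_h^\circ\rangle$, then*
$$\|\hat w_h-w_h^\circ\|_{G_h}\le\zeta:=CH\sqrt{\frac{d\log N+\log(H/\delta)}{N}},$$
*where $C$ is an absolute constant.*

*Proof of Theorem 4.* There are $(H-1)+1$ deployments and $Hn+N$ episodes. Appendix A bounds this total.

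Fix an admissible reward. Let $J(\pi)$ be the value of $\pi$, and let $\tilde J(\pi)=\sum_h\tilde{\mathbb E}_\pi[\chi_hr_h]$. By Theorem 5(ii), $J-\epsilon/2\le\tilde J\le J$.

For $h<H$, put $b_h=Q_h-\chi_h(r_h+P_hV_{h+1})$. Clipping does not increase the distance to $r_h+P_hV_{h+1}$, which lies in $[0,H-h+1]$. By (6) and Lemma 9, features at known states lie in the range of $G_h$. Lemma 10 therefore gives $|b_h|\le\zeta\chi_h\|\phi_h\|_{G_h^+}$. By Cauchy–Schwarz, Lemma 9 and the choice of $N$, every policy satisfies
$$\sum_{h<H}\tilde{\mathbb E}_\pi|b_h|\le\zeta\sqrt{4dH^2\log(1+T)}\le\epsilon/4 .$$
Telescoping gives
$$d_{\rm ini}(V_1)-\tilde J(\pi)=\sum_{h<H}\tilde{\mathbb E}_\pi b_h+\sum_{h\le H}\tilde{\mathbb E}_\pi[V_h-Q_h].$$
The last sum is nonnegative, and it vanishes for $\hat\pi$. Hence $\tilde J(\pi)-\tilde J(\hat\pi)\le\epsilon/2$, and so $J(\pi)-J(\hat\pi)\le\epsilon$. ∎

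## 7 Conclusion

With finitely many actions and a fixed initial distribution, linearity on the reachable states suffices for strongly polynomial reward-free exploration in $H$ deployments. The usual normalization can be learned at a cost nearly linear in $1/\epsilon$. It remains open to reduce the lower-order polynomial and to close the factor $H$ between our leading term and the known lower bound. An extension to linear Bellman completeness would need a new idea, since truncation does not preserve that property.

## References

P. K. Agarwal, S. Har-Peled, and H. Yu. Robust shape fitting via peeling and grating coresets. *Discrete & Computational Geometry*, 2008.

Anonymous. Deployment efficient reward-free exploration with linear function approximation. Manuscript under double-blind review.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

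K. L. Clarkson. Subgradient and sampling algorithms for $\ell_1$ regression. *SODA*, 2005.

I. Diakonikolas, C. Tzamos, and D. M. Kane. A strongly polynomial algorithm for approximate Forster transforms and its application to halfspace learning. *STOC*, 2023.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 1967.

N. Golowich, A. Moitra, and D. Rohatgi. Learning in observable POMDPs, without computationally intractable oracles. *NeurIPS*, 2022.

E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. *JMLR*, 2016.

J. He, H. Zhao, D. Zhou, and Q. Gu. Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*, 2023.

P. Hu, Y. Chen, and L. Huang. Towards minimax optimal reward-free reinforcement learning in linear MDPs. *ICLR*, 2023.

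J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

C. Jin, Z. Yang, Z. Wang, and M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

T. Matsushima, H. Furuta, Y. Matsuo, O. Nachum, and S. Gu. Deployment-efficient reinforcement learning via model-based offline optimization. *ICLR*, 2021.

Z. Mhammedi, A. Block, D. J. Foster, and A. Rakhlin. Efficient model-free exploration in low-rank MDPs. *NeurIPS*, 2023.

Z. Mhammedi, A. Rakhlin, and N. Okolo. End-to-end efficient RL for linear Bellman complete MDPs with deterministic transitions. arXiv:2603.23461, 2026.

D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. *ICLR*, 2023.

D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*, 2022.

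A. Wagenmaker, Y. Chen, M. Simchowitz, S. S. Du, and K. Jamieson. Reward-free RL is no harder than reward-aware RL in linear Markov decision processes. *ICML*, 2022.

A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

R. Wu, A. Sekhari, A. Krishnamurthy, and W. Sun. Computationally efficient RL under linear Bellman completeness for deterministic dynamics. arXiv:2406.11810, 2024.

H. Zhao, J. He, and Q. Gu. A nearly optimal and low-switching algorithm for reinforcement learning with general function approximation. *NeurIPS*, 2024.

## A Parameter Settings

Let $C_0$ be the constant in Lemma 12. Set
$$\xi=\frac{\beta}{2pHU},\qquad \mathcal G=\{w\in(\xi/2)\mathbb Z^p:\|w\|_\infty\le2R+1\},$$
$$\iota=\left\lceil C_1p\log\frac{pH}{\beta\eta\delta}\right\rceil,\qquad n=\frac{512\,p\,\iota RHU}{\xi^2}=\tilde O\left(\frac{p^{16}H^4}{\beta^2\eta}\right).$$
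For a sufficiently large absolute constant $C_1$,
$$\iota\ge C_0\left(p\log(2n)+\log\frac{4H}\delta\right),\qquad \iota\ge\log\frac{8pH|\mathcal G|^2}{\delta},\qquad n\ge7p\iota R .$$

In Algorithm 5, this gives $n=\tilde O(d^{36}H^7/\epsilon)$. With $\ell=\log\frac{2dH}{\epsilon\delta}$, set
$$N=\left\lceil C_2\left(\frac{d^2H^4\ell^2}{\epsilon^2}+dpHn\ell\right)\right\rceil,\qquad \iota_N=C_0\left(d\log(2N)+\log\frac{4H}\delta\right).$$
Here $\log(1+T)=O(\ell)$ and $\log N=O(\ell+\log C_2)$. A sufficiently large absolute constant $C_2$ thus ensures
$$N\ge16pHn\,\iota_N,\qquad \zeta\sqrt{4dH^2\log(1+T)}\le\epsilon/4 .$$
The total $Hn+N$ has the order stated in Theorem 4.

## B Technical Lemmas

We use two published results, together with the inequalities of Hoeffding and Bernstein.

**Lemma 11 (Awerbuch & Kleinberg, 2008).** *Let a finite set span a given subspace of $\mathbb R^p$. A spanner of the set can be found with $O(p^2\log2p)$ linear optimizations over the set and polynomially many determinant computations on its members.*

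For our sets, the span is found by Gaussian elimination. In step 2 of Algorithm 2, a linear function $f$ is maximized by taking $\sigma_i=\operatorname{sign}f(X_i)$.

**Lemma 12 (Vapnik–Chervonenkis relative deviations; Boucheron et al., 2005, Theorem 5.1).** *Let $\hat P$ be the empirical measure of $n$ independent draws from any distribution $P$ on $\mathbb R^p$. Let $\delta'\le1/2$ and $\iota\ge C_0(p\log(2n)+\log(1/\delta'))$. With probability at least $1-\delta'$, every set $E=\{|f|>t\}$ or $E=\{|f|\ge t\}$, with $f$ linear, satisfies*
$$P(E)\le2\hat P(E)+\iota/n,\qquad \hat P(E)\le2P(E)+\iota/n .$$

This is the cited bound for a class of VC dimension $O(p)$, combined with $\sqrt{ab}\le(a+b)/2$.

## C Remaining Proofs

### C.1 The event $\mathcal E$

The event has two parts. The first is that Lemma 12 holds for the sample $X_1,\dots,X_n$ in every layer $1\le h<H$. Given the earlier deployments, this fails in each layer with probability at most $\delta/(4H)$.

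For the second part, fix $0\le t\le H-2$. Let $\mathcal V_{t+1}$ consist of the functions $s\mapsto\langle w,\psi_{t+1}(s,\pi_{w'}(s))\rangle$, where $w,w'\in\mathcal G$ and $\pi_{w'}$ is greedy for $w'$. It contains every function $v_{t+1}$ that `Plan` can form. We require, for all $v\in\mathcal V_{t+1}$,
$$\|\hat\theta_t(v)-\theta_t(v)\|_\infty\le\frac1n\sqrt{2\iota\sum_{i\in I_t}P_t(v^2)(x_{t,i})}+\frac{2\iota\|v\|_\infty}{n}. \tag{7}$$

The successors $s'_{t,i}$ are not used before $\psi_{t+1}$ is fixed. Indeed, `Coordinates` reads only features, and `Cover`$(t)$ applies $\hat\theta_t$ only to the zero function. Condition on the pairs $x_{t,i}$ and on all the data that determine $\psi_{t+1}$. Then $I_t$, the signs and $\mathcal V_{t+1}$ are fixed, while the $s'_{t,i}$ are independent with laws $P_t(\cdot\mid x_{t,i})$. By Bernstein's inequality, (7) fails in layer $t$ with probability at most $2p|\mathcal G|^2e^{-\iota}\le\delta/(4H)$. Thus $\Pr[\mathcal E]\ge1-\delta/2$.

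### C.2 Proof of Lemma 7

(a) Extend $z_{h,1},\dots,z_{h,r}$ to a basis of $\mathbb R^p$, with coordinate functionals $f_1,\dots,f_p$. At most $3p\iota$ indices were deleted, and $(6p+1)\iota/n\le1/R$. Lemma 12 therefore gives, for $t\ge0$,
$$\Pr[|f_j(X)|>t]\le\frac2n\#\{i\in I_h:|f_j(X_i)|>t\}+\frac1R .$$

For $j\le r$, apply the spanner property to the signs $\sigma_i=\operatorname{sign}f_j(X_i)$. It gives $\frac1n\sum_{i\in I_h}|f_j(X_i)|\le2$. Integrating over $t\in[0,R]$ yields $\mathbb E\min\{|f_j(X)|,R\}\le5$.

For $j>r$, the functional $f_j$ vanishes at all surviving points. Taking $t=0$ yields $R\Pr[f_j(X)\ne0]\le1$. The claim now follows from
$$\min\{\|x\|_h,R\}\le\sum_{j\le r}\min\{|f_j(x)|,R\}+R\sum_{j>r}\mathbb I[f_j(x)\ne0].$$

(b) Let $b=\max_{i\in I_h}|f(X_i)|$, and assume $b>0$, since otherwise the claim is trivial. Each deleted spanner expresses the maximizing point with at most $p$ coefficients in $[-2,2]$. So each contains a point where $|f|\ge b/(2p)$. These $3\iota$ points have distinct indices, and Lemma 12 gives $\Pr[|f(X)|\ge b/(2p)]\ge\iota/n$. Consequently,
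$$b\iota/n\le2p\,\mathbb E\min\{|f(X)|,b\}.$$
Using Lemma 12 again,
$$\hat f\le\int_0^b\hat P(|f|>t)\,dt\le2\,\mathbb E\min\{|f(X)|,b\}+\frac{b\iota}n\le4p\,\mathbb E\min\{|f(X)|,b\}.$$
Finally, $b\le n\hat f$. ∎

### C.3 Proof of Lemma 8

Consider either recursion in `Plan`, with input $g$ and policy $\pi$. Put $\Delta_t=w_t-g_t-\theta_t(v_{t+1})$. We show by backward induction that $\|\Delta_t\|_\infty\le\xi$. For $t=h$, the only error is rounding.

Let $t<h$, and assume the claim in all later layers. By (1),
$$\langle w_\tau,\psi_\tau\rangle=\langle g_\tau+\Delta_\tau,\psi_\tau\rangle+\chi_\tau P_\tau v_{\tau+1}. \tag{8}$$
Unrolling this identity along $\pi$ gives
$$|v_{t+1}(s)|\le\sum_{\tau=t+1}^h\|g_\tau+\Delta_\tau\|_\infty\,\mathbb E_\pi[\bar m_\tau(s_\tau)\mid s_{t+1}=s].$$
The coefficients sum to at most $1+H\xi\le2$, so $\|v_{t+1}\|_\infty\le2R$. Apply the last bound in (4) to the policy that follows $\rho^t$ through step $t$ and then follows $\pi$, or to $\pi$ itself if $t=0$. This gives $\nu_{t+1}(|v_{t+1}|)\le2HU$, and hence $\nu_{t+1}(v_{t+1}^2)\le4RHU$. By (3) and (7),
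$$\|\hat\theta_t(v_{t+1})-\theta_t(v_{t+1})\|_\infty\le\sqrt{\frac{32p\iota RHU}{n}}+\frac{4\iota R}{n}\le\frac\xi2 .$$
Also $\|g_t+\hat\theta_t(v_{t+1})\|_\infty\le2R+1$, so rounding adds at most $\xi/4$. This completes the induction.

By (8), $v_0=J_{g+\Delta}(\pi)$, where the sum now includes layer $0$ with $u_0^\pi=e_1$. In the first recursion, (8) is the Bellman optimality equation of the truncated MDP with reward $g+\Delta$. So there $\pi$ maximizes $J_{g+\Delta}$. By (4), every policy $\pi'$ satisfies
$$|J_{g+\Delta}(\pi')-J_g(\pi')|\le HU\xi=\frac{\beta}{2p}.$$
Thus $\pi$ is $\beta$-optimal for $g$, and each of the $p$ coordinates of $\hat u_t$ has error at most $\beta/(2p)$. ∎

### C.4 Proof of Lemma 9

We first show by induction on $k$ that all calls to `Plan` are allowed and that the increment $B_{h,k}=A_{h,k}-A_{h,k-1}$ satisfies
$$\Sigma_h^{\pi^{(k)}}+\beta M_h\preceq B_{h,k}\preceq\Sigma_h^{\pi^{(k)}}+3\beta M_h\preceq A_{h,0}. \tag{9}$$
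If this holds before iteration $k$, then $A_{h,k-1}$ has the same range as $M_h$ and dominates $k\beta M_h$. Therefore
$$|\operatorname{tr}(A_{h,k-1}^+z_{h,j})|\le\operatorname{tr}(A_{h,k-1}^+M_h)\le\frac d{k\beta},$$
so $\|g_h\|_\infty\le1/H$. Lemma 8 and (6) then give (9). Summing (9) over $k$ and using $(U+1)/T=\beta$ proves the bounds on $G_h$.

After undoing the scaling of $g$, Lemma 8 also gives, for every policy $\pi$,
$$\sum_{h<H}\operatorname{tr}(A_{h,k-1}^+\Sigma_h^\pi)\le\sum_{h<H}\operatorname{tr}(A_{h,k-1}^+B_{h,k})+\frac{dH}k. \tag{10}$$
Work on the range of $M_h$. The eigenvalues of $A_{h,k-1}^{-1}B_{h,k}$ lie in $[0,1]$, where $x\le2\log(1+x)$. Hence
$$\sum_{k=1}^T\operatorname{tr}(A_{h,k-1}^+B_{h,k})\le2\log\frac{\det A_{h,T}}{\det A_{h,0}}\le2d\log(1+T).$$
Sum (10) over $k$, and use $A_{h,T}^+\preceq A_{h,k-1}^+$ and $\sum_{k\le T}1/k\le2\log(1+T)$. ∎

### C.5 Proof of Lemma 10

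*Step 1: $\Lambda_h\succeq NG_h/4$.* Fix $w\in\mathbb R^d$, and put $q=\langle w,\phi_h\rangle^2$ and $b=n\|w\|_{M_h}^2$. The function $q$ is linear in the lifted feature, so Lemma 7(b) gives
$$\mathbb E_{\rho^h}\min\{q,b\}\ge\frac{\|w\|_{M_h}^2}{4p}.$$
At known states, (6) gives $q\le R\|w\|_{M_h}^2\le b$. Hence $\mathbb E_{\bar\pi}\min\{q,b\}\ge w^\top\Sigma_h^{\bar\pi}w$. Under the last deployment, therefore,
$$\mathbb E\min\{q,b\}\ge\frac12w^\top\Sigma_h^{\bar\pi}w+\frac{\|w\|_{M_h}^2}{8pH}.$$

Apply Lemma 12 to the $N$ observed features in each layer. The total failure probability is at most $\delta/4$. Integrating its first inequality shows that, for all $w$,
$$\mathbb E\min\{q,b\}\le\frac2N\|w\|_{\Lambda_h}^2+\frac{\iota_Nb}{N}\le\frac2N\|w\|_{\Lambda_h}^2+\frac{\|w\|_{M_h}^2}{16pH}.$$
Since $4\beta=1/(8pH)$, the last two displays and Lemma 9 give
$$\Lambda_h\succeq\frac N4\left(\Sigma_h^{\bar\pi}+4\beta M_h\right)\succeq\frac N4G_h .$$

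*Step 2: covering the value functions.* Let $\Pi_h$ be the orthogonal projection onto the column space of $\Phi_h$. Then $\|\hat w_h\|_{\Lambda_h}=\|\Pi_hy_h\|_2\le H\sqrt N$. By Step 1, Lemma 9 and (6), we have $|\langle\phi_h,\hat w_h\rangle|\le2H\sqrt{R/\beta}$ at known states.

So $r_h+\langle\phi_h,\hat w_h\rangle$ is a linear function of $\phi_h$ that is bounded by $N$ at known states. The same is true of $r_H$. Under the supremum norm over known pairs, such functions form a ball in a normed space of dimension at most $d$. This ball has an $N^{-1/2}$-net of size at most $(1+2N^{3/2})^d$, which can be fixed before the last deployment.

Clipping, multiplying by $\chi_h$ and maximizing over actions do not increase distances. Thus every possible $V_{h+1}$ is uniformly within $N^{-1/2}$ of a member of a fixed class of $[0,H]$-valued functions. The class has logarithmic size $O(d\log N)$.

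*Step 3: concentration.* Condition on the $N$ state-action pairs in layer $h$, and fix $v$ in this class. The residuals $\varepsilon_i(v)=v(s_i')-P_hv(x_i)$ are independent and centered, and each lies in an interval of length $H$. Take a $1/2$-net of the unit sphere in the range of $\Pi_h$, of size at most $5^d$. Hoeffding's inequality and a union bound over this net, the class and the layers give
$$\|\Pi_h\varepsilon(v)\|_2=O\left(H\sqrt{d\log N+\log(H/\delta)}\right),$$
except with probability $\delta/4$. Replacing $v$ by a function within $N^{-1/2}$ changes the left side by at most $2$.

Finally, $\|\hat w_h-w_h^\circ\|_{\Lambda_h}=\|\Pi_h\varepsilon(V_{h+1})\|_2$. Step 1 converts this into the stated bound. ∎

### C.6 Proof of Corollary 6

Run `Explore` with $p=d$, $\beta=1/(12d)$ and confidence parameter $\delta/|\mathcal A|$. Also deploy $\rho^H$ for $n$ episodes. Each layer then has $n$ independent states drawn from $\mu_h$.

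We select a volumetric spanner, in the sense of Hazan & Karnin (2016), from the $n|\mathcal A|$ features at these states. Start with a spanner of size $r\le d$, written as the columns of a matrix $B$. While some sampled feature lies outside $\{Bc:\|c\|_2\le1\}$, append it to $B$.

In the coordinates of the initial spanner, $\det(BB^\top)$ starts at $1$ and more than doubles at each step. With $k$ columns, the trace is at most $4rk$, so the determinant is at most $(4k)^r$. Hence $2^{k-r}\le(4k)^r$, and the process ends with $k\le D-1$ columns for some $D=O(d\log2d)$.

Call a state *outside* if one of its features is not in the final ellipsoid. The ellipsoid is determined by at most $D$ sampled state-action pairs, and no sampled state is outside. Put $\gamma=\eta/(4dH)$. By a union bound over the possible choices of pairs, the outside states have $\mu_h$-measure above $\gamma$ with probability at most
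$$(n|\mathcal A|+1)^De^{-\gamma(n-D)}\le\frac{\delta}{2H}.$$
The inequality holds because $D\log(n|\mathcal A|+1)+\log(2H/\delta)=O(\iota\log2d)$, while $\gamma n\ge128\iota U^2/\xi^2$. By Theorem 5, every policy then meets an outside state with probability at most $\eta+4dH\gamma=2\eta$.

Replace outside states by an absorbing state with feature $e_D$. At the other states use the feature $B^+\phi_h$, padded with zeros, which has norm at most $1$. For any linear function $f$, we have
$$f(\phi_h)=\langle B^+\phi_h,(f(B_j))_j\rangle,$$
where $B_j$ are the columns of $B$. Each $B_j$ is the feature of a pair in $\mathcal S_h\times\mathcal A$. So $|f(B_j)|\le1$ when $f$ is an admissible reward or the backup of a function bounded by $1$. The last coordinate of the parameter is $0$ for a reward, and is the value at the absorbing state for a backup. All parameters therefore lie in $[-1,1]^D$. ∎

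### C.7 Strong polynomiality

Every loop has a polynomial bound that does not depend on the features. Spanners are computed by Lemma 11. Determinants, ranks, inverses and pseudoinverses are computed by Gaussian elimination, which is strongly polynomial (Edmonds, 1967). Rounding to $\mathcal G$ takes $O(p\log(R/\xi))$ comparisons and arithmetic operations. Value functions and policies are evaluated only at observed states.

It remains to check that bit lengths do not compound. The vectors $z_{h,j}$ are signed averages of input features, and $\psi_h$ is obtained from them by solving one linear system. Every $w_t$ and $\hat u_t$ lies on the grid. Hence $Y$ has entries of logarithmic length, and each $A_{h,k}$ is a combination of $M_h$ and the $z_{h,j}$ with coefficients of logarithmic length. In Corollary 6, the columns of $B$ are input features.

In the final planning step, fix the outcomes of all maximizations and clippings. Then $\hat w_h$ is an affine function of $\hat w_{h+1}$, whose coefficients have polynomial length and are computed from the inputs alone. A composition of at most $H$ such maps again has polynomial length. ∎
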